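# Parsimonious Averaging of Nested Linear Models, With the Exact Price of Parsimony Under Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parsimonious model averaging (PMA) estimator of Zhang, Zou, Liang, and Carroll (2020) is asymptotically optimal when the oracle risk $\xi_n$ dominates $\phi_nd_n$, where $\phi_n\to\infty$ is a penalty factor and $d_n$ is the largest model dimension. We propose an estimator that needs $\xi_n$ to dominate only $\phi_n$. We assume nonrandom nested candidates, independent homoscedastic errors with a bounded moment of order above two, and a suitably consistent variance estimator. With probability tending to one, the estimator gives no weight to overfitted models and, under a signal condition, equals least squares in the smallest correct model. Whether or not a candidate is correct, its loss is at most $\{1+o_p(1)\}\xi_n\rho(\sigma^2\phi_n/\xi_n)$, where $\rho$ is the inverse of $u\mapsto u-u\log u/(u-1)$. For normal errors with known variance $\sigma^2$, it overfits with probability at most $\exp\{-\phi_n/2+o(\phi_n)\}$. In that case, for a sufficiently long sequence of candidates adding one predictor at a time, no estimator with this guarantee has a smaller worst-case factor than $\rho$ when $\xi_n\asymp\phi_n$. We also give a weaker, rate-sharp condition for the asymptotic normality of PMA itself.

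**Keywords:** Asymptotic optimality; Lower bound; Mallows model averaging; Oracle property; Parsimony.

## 1. Introduction

Least squares model averaging is usually justified by asymptotic optimality, which says that the estimated weights predict as well as the best weights (Hansen 2007; Wan, Zhang, and Zou 2010). Mallows weights, however, do not reliably discard superfluous predictors. Zhang, Zou, Liang, and Carroll (2020), henceforth ZZLC, therefore replaced the factor 2 in the Mallows criterion by $\phi_n\to\infty$. For the resulting PMA estimator they obtained an oracle property when a candidate is correct, and asymptotic optimality when none is.

We strengthen their results in three respects. Throughout, the candidates are nonrandom and nested, and the errors are independent with common variance $\sigma^2$. We write $d_n$ for the largest dimension and $\xi_n$ for the smallest risk over the weight simplex.

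(a) (*Optimality with parsimony*) ZZLC assume $\phi_nd_n/\xi_n\to0$. Under this condition the largest model is already asymptotically optimal, so averaging brings no first-order gain. Much weaker conditions are now known when parsimony is not required. Peng, Li, and Yang (2025) treat nested Mallows averaging with sub-Gaussian errors when $\xi_n$ dominates a power of $\log n$, and Peng (2025) works with four moments. Blockwise Stein rules allow slower growth of $\xi_n$ under normal errors (Cavalier and Tsybakov 2001; Peng 2024), and Peng (2026) finds minimax rates for general affine candidates. These results do not provide parsimony. Our estimator is parsimonious, and its loss is asymptotic to $\xi_n$ as soon as $\phi_n/\xi_n\to0$. This requires an error moment of order above two and a suitably consistent variance estimator.

(b) (*Price of parsimony*) Consistent selection must inflate the worst-case risk (Yang 2005; Leeb and Pötscher 2008). Some selection rules nevertheless combine consistency with pointwise efficiency (Ing 2007; Ding, Tarokh, and Yang 2018), and Fang, Yang, and Tian (2022) choose between Mallows averaging and PMA by cross-validation. To our knowledge, the exact cost of parsimony relative to the averaging oracle was not known. We determine it for normal errors with known variance and a sufficiently long sequence of candidates adding one predictor at a time. If the overfitting probability is held to $\alpha_n\to0$ and $2\sigma^2\log(1/\alpha_n)/\xi_n\to x\in(0,\infty)$, the best worst-case limiting ratio of loss to $\xi_n$ is the solution $\rho>1$ of
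$$\rho-\frac{\rho\log\rho}{\rho-1}=x.$$
Our estimator attains this ratio without knowing $x$.

(c) (*Asymptotic distribution*) Let $v$ be the dimension of the smallest correct model. Suppose that its design is well conditioned with vanishing leverages, and that the nonzero coefficients stay away from zero. ZZLC prove asymptotic normality for $v=o(n^{1/4}\phi_n^{-1/2})$. Fang, Yuan, and Tian (2023) and Xu and Zhang (2024) study loss and risk ratios when a candidate is correct. We show that PMA needs only $v=o(n^{1/2}/\phi_n)$, and that this rate is sharp. Our estimator with $\phi_n=\log n$ needs only $v=o(n/\log\log n)$.

Several ingredients are borrowed. The link between nested averaging and isotonic regression appears in Beran and Dümbgen (1998) and Chen, Klusowski, and Tan (2023). The latter also cap the average at a model chosen by an information criterion. Stopping at the first accepted model is in the spirit of Lepski (1990), and a slightly inflated penalty is used by Cavalier and Tsybakov (2001). Our rounding of small weights resembles the restricted weight set of Fang, Yuan, and Tian (2023). The lower bound is a change of measure, as in Brown and Low (1996) and Yang (2005). The main new step is Lemma 2, a sharp inequality between the evidence against a model and the risk lost by stopping there.

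Section 2 gives the estimator and the theorems, Section 3 works out two examples, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2. Estimation and Main Results

We observe
$$y=\mu+\epsilon\in\mathbb R^n,$$
where the $\epsilon_i$ are independent with mean zero and variance $\sigma^2>0$, together with a nonrandom $n\times p_n$ predictor matrix $X$. Everything except $\sigma^2$ may depend on $n$. Limits are taken as $n\to\infty$, and $\phi_n\to\infty$ throughout.

### 2.1. Candidate Models and Weight Choice

Candidate $j$ uses the first $v_j$ columns of $X$, assumed linearly independent, where $0<v_1<\dots<v_q=d_n\le n$. Let $\mathcal V_j$ be their span and $P_j$ the orthogonal projection onto it. Put
$$a_j=\|y-P_jy\|^2,\qquad B_j=\|\mu-P_j\mu\|^2 .$$
For $w$ in the simplex $\mathcal W$, let $P(w)=\sum_jw_jP_j$ and $\hat\mu(w)=P(w)y$. Let $\hat\beta(w)$ be the corresponding average of the least squares coefficient vectors, padded with zeros. Define
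$$L_n(w)=\|\hat\mu(w)-\mu\|^2,\qquad R_n(w)=EL_n(w),\qquad \xi_n=\min_{w\in\mathcal W}R_n(w).$$

We describe $w$ by its quantile function. This is a nondecreasing map $J:(0,1)\to\{1,\dots,q\}$ that equals $j$ on an interval of length $w_j$. Integrals without limits are over $(0,1)$.

**Lemma 1.** (i) *If $J$ is the quantile function of $w$, then*
$$\|y-\hat\mu(w)\|^2=2\int t\,a_{J(t)}\,dt,\qquad R_n(w)=2\int\{tB_{J(t)}+(1-t)\sigma^2v_{J(t)}\}\,dt. \tag{1}$$
(ii) *If $c_1\ge\dots\ge c_q$ and $\lambda\ge0$, the smallest minimizer of $tc_j+\lambda v_j$ is nondecreasing in $t>0$.*

Hence $w$ minimizes $\|y-\hat\mu(w)\|^2+2\lambda\sum_jw_jv_j$ exactly when $J(t)$ minimizes $ta_j+\lambda v_j$ for almost every $t$. Given a variance estimator $\hat\sigma^2\ge0$, Mallows averaging takes $\lambda=\hat\sigma^2$. The PMA weight vector, denoted $\tilde w$, takes $\lambda=\phi_n\hat\sigma^2/2$. Thus PMA pays a multiple of $\phi_n$ for every dimension. Our procedure pays it only once.

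Let $\delta_n=1/\log\phi_n$ and $\tau=(1+\delta_n)\hat\sigma^2$. Define
$$T_j=\int\max_{k\ge j}\Big\{a_j-a_k-\frac{\tau(v_k-v_j)}t\Big\}dt,\qquad \hat q=\min\{j:T_j\le\tau\phi_n\}. \tag{2}$$
The integrand is nonnegative and $T_q=0$, so $\hat q$ exists. Next, let
$$\hat J(t)=\text{the smallest minimizer of }\ \max(t,\delta_n)\,a_j+\tau v_j\ \text{ over } j\le\hat q. \tag{3}$$
By Lemma 1, $\hat J$ is the quantile function of some $\hat w\in\mathcal W$. We call $\hat\mu(\hat w)$ the *capped model averaging* (CMA) estimator. It computes Mallows-type weights on the models up to the first one that passes the test in (2), and then moves the lowest $\delta_n$ of the mass up to the $\delta_n$-quantile.

### 2.2. Parsimony When Some Candidate Model Is Correct

In Sections 2.2 and 2.3 some $B_j$ is zero, and $q^*$ denotes the smallest such index.

**Condition (C.1).** There are constants $\kappa>1$ and $M$ such that $E|\epsilon_i/\sigma|^{2\kappa}\le M$ for all $i$ and $n$.

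**Condition (C.2).** $\hat\sigma^2\to_p\sigma^2$ and $\Pr\{\hat\sigma^2\ge(1-\delta_n/4)\sigma^2\}\to1$.

Condition (C.1) is a uniform version of the moment assumption in Theorem 2 of ZZLC. Condition (C.2) is stronger than their assumption on $\hat\sigma^2$. Section 2.6 verifies it for the usual estimator.

**Theorem 1 (Parsimony).** *Under Conditions (C.1) and (C.2), $\Pr(\hat q\le q^*)\to1$. Hence, with probability tending to one, all entries of $\hat\beta(\hat w)$ beyond the first $v_{q^*}$ vanish. If the errors are normal, then for any $\hat\sigma^2$,*
$$\Pr(\hat q>q^*)\le\exp\{-\phi_n/2+o(\phi_n)\}+\Pr\{\hat\sigma^2<(1-\delta_n/4)\sigma^2\}, \tag{4}$$
*where the $o(\phi_n)$ term depends on $\phi_n$ only.*

**Remark 1.** Theorem 1 of ZZLC is stated with finite variance alone, but more is needed when the number of candidates grows. Let $X$ consist of the first $d_n=\lfloor n/2\rfloor$ coordinate vectors, with $v_j=j$, $q^*=1$, $\hat\sigma^2=\sigma^2=1$ and $\phi_n=\log n$. For $i\ge2$, let $\epsilon_i$ be symmetric, with $\epsilon_i^2=i\log i$ with probability $1/(i\log i)$ and $\epsilon_i=0$ otherwise. With probability tending to $1/2$, some $i\in[\sqrt n,d_n]$ has $\epsilon_i\ne0$. Then $a_1-a_i>\phi_n(i-1)/2$, so PMA gives positive weight to an overfitted model.

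### 2.3. Asymptotic Distribution When Some Candidate Model Is Correct

Write $\mu=X^*\beta^*$, where $X^*$ is the predictor matrix of model $q^*$. Let $\hat\beta^*(w)$ consist of the first $v_{q^*}$ entries of $\hat\beta(w)$.

**Condition (C.3).** For some constant $c>1$ and all large $n$,
$$B_j\ge c\,\sigma^2\max\{\phi_n,\ (v_{q^*}-v_j)\log\phi_n\}\quad\text{for all }j<q^*.$$

**Theorem 2 (Oracle property of CMA).** *Under Conditions (C.1)–(C.3), $\Pr(\hat w_{q^*}=1)\to1$. If also $\max_i(P_{q^*})_{ii}\to0$, then for any nonrandom unit vectors $\omega_n$,*
$$\omega_n^{\mathrm T}(X^{*\mathrm T}X^*)^{1/2}\{\hat\beta^*(\hat w)-\beta^*\}\to_d N(0,\sigma^2). \tag{5}$$

The next result concerns the original estimator, under the variance assumption of ZZLC. Put $\gamma_n=\max_{j<q^*}\sigma^2(v_{q^*}-v_j)/B_j$, with $\gamma_n=0$ if $q^*=1$.

**Theorem 3 (Oracle property of PMA).** *Assume Condition (C.1), that $\hat\sigma^2$ lies between two positive constants with probability tending to one, and that $\phi_n^2v_{q^*}\gamma_n\to0$. Then $\Pr(\tilde w_j=0\text{ for all }j>q^*)\to1$, and*
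$$1-\tilde w_{q^*}=O_p(\phi_n\gamma_n),\qquad \|\hat\mu(\tilde w)-P_{q^*}y\|^2=O_p(\phi_n^2v_{q^*}\gamma_n).$$
*If also $\max_i(P_{q^*})_{ii}\to0$, then (5) holds with $\tilde w$ in place of $\hat w$.*

**Remark 2 (Orders of $v_{q^*}$).** ZZLC assume $\lambda_{\min}(X^{*\mathrm T}X^*/n)\ge\lambda_0>0$, and their conditions imply the leverage condition above. Their proof treats the nonzero coefficients as bounded away from zero. In that setting $B_j\ge\lambda_0n\sum_{m>v_j}\beta_m^{*2}$, which gives the following sufficient conditions.

| | In general | No entry of $\beta^*$ is zero |
|---|---|---|
| PMA, by ZZLC | $v_{q^*}=o(n^{1/4}\phi_n^{-1/2})$ | the same |
| PMA, by Theorem 3 | $v_{q^*}=o(n^{1/2}/\phi_n)$ | $v_{q^*}=o(n/\phi_n^2)$ |
| CMA with $\phi_n=o(n)$ | $v_{q^*}=o(n/\log\phi_n)$ | no further restriction |

Example 1 shows that neither $o$ in the second row can be replaced by $O$.

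### 2.4. Asymptotic Optimality With Possibly Misspecified Candidate Models

From now on $\mu$ is arbitrary. For $u\ge1$, let
$$h(u)=u-\frac{u\log u}{u-1}=u-\int\frac{u}{1-t+tu}\,dt,\qquad h(1)=0 .$$
The integral form shows that $h$ is convex with $1/2\le h'\le1$. Its inverse $\rho:[0,\infty)\to[1,\infty)$ therefore satisfies $\rho(0)=1$ and $1\le\rho'\le2$. For instance, $\rho(x)$ equals $1.1$, $1.5$, $2$ and $3$ at $x\approx0.052$, $0.284$, $0.614$ and $1.352$.

Let $\xi^{(j)}$ be the minimum of $R_n$ over weights supported on the first $j$ models. The population version of $T_j$ is
$$D_j=\int\max_{k\ge j}\{B_j-B_k-\sigma^2(t^{-1}-1)(v_k-v_j)\}\,dt .$$

**Lemma 2.** *For every $\mu$ and $j$, $\ \xi^{(j)}\le\xi_n\,\rho(D_j/\xi_n)$.*

This leads to our main result. Put $\Psi_n=\xi_n\,\rho(\sigma^2\phi_n/\xi_n)$, so that
$$\xi_n+\sigma^2\phi_n\le\Psi_n\le\xi_n+2\sigma^2\phi_n .$$

**Theorem 4 (Oracle inequality and asymptotic optimality).**

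(i) *Under Conditions (C.1) and (C.2),*
$$L_n(\hat w)\le\{1+o_p(1)\}\Psi_n. \tag{6}$$

(ii) *If in addition $\phi_n/\xi_n\to0$, then $L_n(\hat w)/\xi_n\to_p1$. If moreover $\log(2+\|\mu\|^2)/\xi_n\to0$, then*
$$\frac{L_n(\hat w)}{\inf_{w\in\mathcal W}L_n(w)}\to_p1. \tag{7}$$

(iii) *Assume Condition (C.1) with $\kappa>2$. Suppose that either $\hat\sigma^2=\sigma^2$, or $\hat\sigma^2=a_q/(n-d_n)$ with $\limsup d_n/n<1$, $B_q=o(n)$ and $\phi_n\le n$. Then $EL_n(\hat w)\le\{1+o(1)\}\Psi_n$. If $\phi_n/\xi_n\to0$, then $EL_n(\hat w)/\xi_n\to1$.*

(iv) *Without Conditions (C.1) and (C.2), both limits in (ii) hold whenever $\hat\sigma^2=O_p(1)$ and $(\phi_n+d_n)/\xi_n\to0$.*

**Remark 3.** By part (iv), CMA is asymptotically optimal in every case covered by Theorem 3 of ZZLC. Part (ii) removes the comparison between $d_n$ and $\xi_n$. Its logarithmic condition follows from $\phi_n/\xi_n\to0$ when $\phi_n=\log n$ and $\|\mu\|^2=O(n)$. Part (iii) replaces their uniform integrability assumption by explicit conditions.

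### 2.5. A Matching Lower Bound

The next theorem applies to all estimators, whether or not they are model averages. Set $\rho(\infty)=\infty$.

**Theorem 5 (Price of parsimony).** *Let the errors be normal with known variance, and let $v_j=j$ for $j\le d_n<n$. Let $\bar\xi_n\to\infty$ satisfy $d_n/\bar\xi_n\to\infty$ and $\sigma^2\phi_n/\bar\xi_n\to x\in(0,\infty]$. Suppose that, for some fixed $k$ and some sequence $\mu_n^0\in\mathcal V_k$, an estimator $\check\mu$ satisfies*
$$\Pr\nolimits_{\mu_n^0}(\check\mu\notin\mathcal V_k)\le\exp\{-\phi_n/2+o(\phi_n)\}. \tag{8}$$
*Then for every $u\in(1,\rho(x))$ there are means $\mu_n$, for which every candidate is misspecified, such that*
$$\xi_n/\bar\xi_n\to1\qquad\text{and}\qquad\Pr\nolimits_{\mu_n}(\|\check\mu-\mu_n\|^2\ge u\,\xi_n)\to1 .$$

By (4), CMA with known variance satisfies (8). By (6), its loss is at most $\{\rho(x)+o_p(1)\}\xi_n$ along every sequence of means with $\xi_n/\bar\xi_n\to1$. In this setting $\rho(x)$ is therefore the exact worst-case factor. In particular, no other estimator satisfying (8) can weaken the condition $\phi_n/\xi_n\to0$.

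### 2.6. Implementation

The statistic $T_j$ has a closed form. Take the least concave majorant of the points $(v_k-v_j,\ (a_j-a_k)/\tau)$, $k\ge j$, and let its segments have horizontal lengths $m_b$ and slopes $u_b$. The calculation in Section A.6 gives
$$T_j=\tau\sum_{b:\,u_b>1}m_b(u_b-1-\log u_b).$$
Each summand is twice the normal log-likelihood ratio for an inflated variance on a block of coordinates.

Section A.2 shows that $\hat\sigma^2=a_q/(n-d_n)$ satisfies Condition (C.2) if Condition (C.1) holds, $n-d_n\ge\phi_n^2$ and $B_q=o(n-d_n)$. With normal errors and a correct candidate, the chi-squared lower tail bound shows that the last term of (4) is at most $\exp\{-(n-d_n)\delta_n^2/64\}$. It is then absorbed by the first term.

The following special case is worth recording. Use this variance estimator and $\phi_n=\log n$, and assume Condition (C.1), $d_n=o(n)$ and $\|\mu\|^2=O(n)$. Then *(7) holds whenever $\xi_n/\log n\to\infty$.* Indeed, Theorem 4(ii) applies along subsequences with $B_q/n\to0$, and Theorem 4(iv) applies along those on which $B_q/n$ has a positive limit.

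No result involves $p_n$, so $p_n>n$ is allowed.

## 3. Examples

Both examples have normal errors and $\hat\sigma^2=\sigma^2=1$.

**Example 1 (Theorem 3 is sharp).** Take two candidates, with $v_1=1$, $v_2=v\to\infty$ and $X^{\mathrm T}X=nI_v$. Let the first coefficient and the last $k$ coefficients equal one and the rest zero, where $k=1$ or $k=v-1$. Then $B_1=nk$ and $\gamma_n=(v-1)/(nk)$. Suppose $\phi_n^2v\gamma_n\to c^2$ with $0<c<\infty$. This means $v\sim cn^{1/2}/\phi_n$ when $k=1$, and $v\sim c^2n/\phi_n^2$ when $k=v-1$.

Since $\phi_n\gamma_n\to0$, we have $(a_1-a_2)/B_1\to_p1$ and
$$\tilde w_1=\min\Big\{1,\frac{\phi_n(v-1)}{2(a_1-a_2)}\Big\}=\{1+o_p(1)\}\frac{\phi_n\gamma_n}2 .$$
For the unit vector $b=(I-P_1)\mu/B_1^{1/2}$,
$$b^{\mathrm T}\{\hat\mu(\tilde w)-\mu\}=b^{\mathrm T}\epsilon-\tilde w_1(B_1^{1/2}+b^{\mathrm T}\epsilon)\to_dN(-c/2,1).$$
So (5) fails for PMA with $\omega_n=X^{\mathrm T}b/\sqrt n$.

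**Example 2 (PMA does not satisfy Theorem 4).** Let $v_j=j$, $m\le d_n<n$ and $m/\phi_n\to\infty$, and choose $\mu$ with $B_j=1+\phi_n^{1/2}(m-j)_+$. By (A.2) below, $m/2\le\xi_n\le m+1$. Hence $L_n(\hat w)/\xi_n\to_p1$ for CMA.

On the other hand, (A.3) gives $a_1-a_j\le\{2\phi_n^{1/2}+o_p(\phi_n)\}(j-1)$ uniformly in $j$. With probability tending to one, PMA puts all its weight on model 1, and then
$$L_n(\tilde w)/\xi_n\ge\phi_n^{1/2}(m-1)/(m+1)\to\infty.$$
The same happens to any average capped at the minimizer of $a_j+\phi_nv_j$.

## 4. Discussion

Under our conditions, parsimony in nested averaging costs at most $2\sigma^2\phi_n$ to first order, however many candidates there are. For normal errors, Theorems 4 and 5 identify the worst-case cost exactly.

The theory does not cover an ordering of the predictors learned from the same responses, nonnested candidates, or heteroscedastic errors. The choice $\delta_n=1/\log\phi_n$ works for every $\kappa>1$ but tends to zero slowly, and we have not studied finite-sample performance.

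## Appendix

By scaling we take $\sigma=1$. We drop the subscript $n$ and take $n$ so large that $\delta\le1/4$. The letter $C$ denotes constants that do not depend on $n$. Write
$$S_j=\epsilon^{\mathrm T}P_j\epsilon,\qquad U_j=\mu^{\mathrm T}(I-P_j)\epsilon,\qquad r_t(j)=tB_j+(1-t)v_j .$$

### A.1. Proof of Lemma 1 and Some Consequences

We have $P(w)=\int P_{J(t)}dt$ and $P_{J(s)}P_{J(t)}=P_{J(\min(s,t))}$. Therefore
$$\begin{gathered}P(w)^2=\int2(1-t)P_{J(t)}dt,\qquad \{I-P(w)\}^2=\int2t(I-P_{J(t)})dt,\\ P(w)\{I-P(w)\}=\int(1-2t)(I-P_{J(t)})dt.\end{gathered} \tag{A.1}$$
This gives (1).

For (ii), let $j$ and $k$ be the smallest minimizers at $s$ and $t$, where $s<t$. Adding the two optimality inequalities gives $c_k\le c_j$. If $k<j$, then $k$ is also a minimizer at $s$, a contradiction. ∎

Fix $k$. Let $g(t)=\min_{j\le k}r_t(j)$, with smallest minimizer $J^*(t)$. Part (ii), applied with $t/(1-t)$ in place of $t$, shows that $J^*$ is nondecreasing. Hence
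$$\xi^{(k)}=2\int g(t)\,dt,\qquad B_k\le\sup_tg(t)\le\xi^{(k)},\qquad \int v_{J^*(t)}dt\le\xi^{(k)}. \tag{A.2}$$
The second statement holds because $g$ is concave and nonnegative with $g(1)=B_k$. For the third, $v_{J^*(t)}=g(t)-tg'(t)$ almost everywhere, and this integrates to $2\int g-g(1)$.

### A.2. Uniform Bounds for the Noise

We use three published inequalities.

* For independent centered $Y_i$ and $1\le\kappa\le2$, $E|\sum Y_i|^\kappa\le2\sum E|Y_i|^\kappa$ (von Bahr and Esseen 1965).
* Under Condition (C.1), $E|b^{\mathrm T}\epsilon|^{2\kappa}\le C\|b\|^{2\kappa}$. If $\kappa\ge2$, then also $E|\epsilon^{\mathrm T}A\epsilon-\operatorname{tr}A|^\kappa\le C\{\operatorname{tr}(A^{\mathrm T}A)\}^{\kappa/2}$ (Whittle 1960, Theorem 2).
* Let $\kappa>1$ and $c_i\ge0$. If arbitrary variables $Y_i$ satisfy $E|\sum_{i=j}^kY_i|^{2\kappa}\le(\sum_{i=j}^kc_i)^\kappa$ for all $j\le k$, then $E\max_k|\sum_{i\le k}Y_i|^{2\kappa}\le C(\sum_ic_i)^\kappa$ (Móricz 1976, Theorem 1).

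**Lemma A.1.** *Assume Condition (C.1) and let $0<\eta\le1$. Put $s=1$ if $\kappa>2$ and $s=(\kappa-1)/2$ otherwise. The constants below depend only on $\kappa$ and $M$.*

(a) *For nonrandom orthogonal projections $Q_j$ with nested ranges and ranks $m_j$,*
$$E\max_j\big(|\epsilon^{\mathrm T}Q_j\epsilon-m_j|-\eta m_j\big)_+^s\le C\eta^{-2\kappa}.$$

(b) *For integers $l\ge0$, let $W_l=2^{-l/2}\max\{|U_j|:B_j\le2^l\}$, where an empty maximum is zero. Then $EW_l^{2\kappa}\le C$ and $E\max_j(|U_j|-\eta B_j)_+\le C\eta^{-2\kappa}$.*

*Proof.* (a) A projection $Q$ of rank $m\ge1$ satisfies $E|\epsilon^{\mathrm T}Q\epsilon-m|^\kappa\le Cm^{\max(1,\kappa/2)}$. For $\kappa>2$ this is Whittle's inequality. For $\kappa\le2$, apply the von Bahr–Esseen inequality to $\sum_iQ_{ii}(\epsilon_i^2-1)$, and note that the off-diagonal part has variance at most $2m$.

Let $Z_j=(|\epsilon^{\mathrm T}Q_j\epsilon-m_j|-\eta m_j/4)_+$. Since $(z-c)_+^s\le z^\kappa c^{s-\kappa}$ for $z\ge0$ and $c>0$,
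$$EZ_j^s\le C\eta^{-\kappa}m_j^{-\nu},\qquad \nu=\kappa-s-\max(1,\kappa/2)>0 .$$
Group the indices with $m_j\ge1$ by the integer $l\ge0$ for which $(1+\eta/4)^l\le m_j<(1+\eta/4)^{l+1}$. Let $j^-$ and $j^+$ have the smallest and largest rank in the group of $j$. The form $\epsilon^{\mathrm T}Q_j\epsilon$ lies between its values at $j^-$ and $j^+$, so
$$|\epsilon^{\mathrm T}Q_j\epsilon-m_j|\le\eta m_j+\max(Z_{j^-},Z_{j^+}).$$
The expectation in (a) is thus at most $C\eta^{-\kappa}\sum_l(1+\eta/4)^{-l\nu}\le C\eta^{-\kappa-1}$.

(b) Put $U_{q+1}=B_{q+1}=0$. For $j<k$, Whittle's inequality gives $E|U_j-U_k|^{2\kappa}\le C(B_j-B_k)^\kappa$. Móricz's inequality, applied to the increments in reverse order, gives $EW_l^{2\kappa}\le C$. Grouping the indices by $2^{l-1}<B_j\le2^l$,
$$\max_j(|U_j|-\eta B_j)_+\le W_0+\sum_{l\ge1}(2^{l/2}W_l)^{2\kappa}(\eta2^{l-1})^{1-2\kappa}.$$
The expectation is at most $C+C\eta^{1-2\kappa}\sum_l2^{l(1-\kappa)}$. ∎

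From now on $\eta=\delta^2$. Apply (a) to the chains $\{P_j\}$ and $\{I-P_q\}$. When $q^*$ exists, apply it also to $\{P_j-P_{q^*}\}_{j\ge q^*}$ and $\{P_{q^*}-P_j\}_{j\le q^*}$. Apply (b) with $\eta/2$. We obtain a random variable $K\ge0$ such that, for all $Q$ in these chains and all $j$,
$$|\epsilon^{\mathrm T}Q\epsilon-\operatorname{rank}Q|\le\eta\operatorname{rank}Q+K,\qquad 2|U_j|\le\eta B_j+K. \tag{A.3}$$
Because $\eta^{-1}=\log^2\phi$, we have $K=o_p(\phi)$, and $EK=o(\phi)$ if $\kappa>2$. Since $a_j=\|\epsilon\|^2+B_j+2U_j-S_j$,
$$a_j=\|\epsilon\|^2+B_j-v_j+e_j,\qquad |e_j|\le\eta(B_j+v_j)+2K. \tag{A.4}$$

By (A.3), $|a_q-(B_q+n-d)|\le\eta(B_q+n-d)+2K$. If $n-d\ge\phi^2$, then $\eta+2K/(n-d)=o_p(\delta)$. This proves the claim about Condition (C.2) in Section 2.6.

Finally, $\hat\sigma^2\ge1-\delta/4$ implies $\tau\ge1+\delta/2$. Under Condition (C.2) there is therefore a nonrandom $\zeta\to0$, with $\zeta\ge\delta$, such that
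$$G=\{1+\delta/2\le\tau\le1+\zeta\}$$
has probability tending to one.

### A.3. Proof of Theorem 1

For $k\ge q^*$, (A.3) gives
$$a_{q^*}-a_k=\epsilon^{\mathrm T}(P_k-P_{q^*})\epsilon\le(1+\eta)(v_k-v_{q^*})+K.$$
On $G$ we thus have $T_{q^*}\le K=o_p(\phi)$, which proves the first claim.

For normal errors, $a_{q^*}-a_k=\Sigma(v_k-v_{q^*})$, where $\Sigma(m)=z_1^2+\dots+z_m^2$ with independent standard normal $z_i$. Let $N=\lceil4/\delta\rceil$. If $\tau\ge1+\delta/2$, then $N\tau\ge N+2$. The integrand in (2) is nondecreasing in $t$, so the right Riemann sum gives
$$\frac{T_{q^*}}\tau\le\bar T:=\sum_{i=1}^N\ \max_{0\le m\le d-v_{q^*}}\Big\{\frac{\Sigma(m)}{N+2}-\frac mi\Big\}.$$
As in Lemma 1(ii), the smallest maximizers satisfy $m_1\le\dots\le m_N$.

Fix a nonrandom sequence $0=m_0\le m_1\le\dots\le m_N$. In $\sum_i\{\Sigma(m_i)/(N+2)-m_i/i\}$, each coordinate $z$ with index in $(m_{i-1},m_i]$ contributes
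$$\frac{N-i+1}{N+2}\,z^2-\sum_{l=i}^N\frac1l .$$
The exponential of half this quantity has expectation
$$\Big(\frac{N+2}{i+1}\Big)^{1/2}\exp\Big(-\frac12\sum_{l=i}^N\frac1l\Big)\le\exp\Big\{-\frac12\sum_{l=i}^N\Big(\frac1l-\frac1{l+1}\Big)\Big\}\le\exp\Big\{-\frac1{2N(N+1)}\Big\}.$$
Sum over all values of the $N$ increments $m_i-m_{i-1}$, using $\sum_{m\ge0}e^{-cm}\le1+1/c$. This gives
$$Ee^{\bar T/2}\le\{1+2N(N+1)\}^N=e^{o(\phi)} .$$
Since $\hat q>q^*$ implies $T_{q^*}>\tau\phi$, Markov's inequality yields (4). ∎

### A.4. Proof of Theorem 2

For $j<q^*$, put $m_j=v_{q^*}-v_j$ and $A_j=a_j-a_{q^*}=\|(P_{q^*}-P_j)y\|^2$. By the triangle inequality and (A.3),
$$(A_j^{1/2}-B_j^{1/2})^2\le2m_j+K. \tag{A.5}$$
By Condition (C.3), the right side is at most $(2\delta+K/\phi)B_j$, so $\max_{j<q^*}|A_j/B_j-1|\to_p0$. Also $\tau\to_p1$. Fix $c'\in(1,c)$. With probability tending to one,
$$A_j\ge c'\tau\max(\phi,m_j/\delta)\quad\text{for all }j<q^* .$$
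On this event, for large $n$, taking $k=q^*$ in (2) gives
$$T_j\ge\int_\delta^1A_j(1-\delta/t)\,dt=A_j\{1-\delta-\delta\log(1/\delta)\}>\tau\phi .$$
With Theorem 1, this shows $\Pr(\hat q=q^*)\to1$. On the same event $\delta A_j>\tau m_j$ for all $j<q^*$, so $\hat q=q^*$ implies $\hat J\equiv q^*$.

When $\hat w_{q^*}=1$, the left side of (5) equals $b^{\mathrm T}\epsilon$ with $b=X^*(X^{*\mathrm T}X^*)^{-1/2}\omega_n$. Here $\|b\|=1$ and $b_i^2\le(P_{q^*})_{ii}$, so Lyapunov's theorem applies. ∎

### A.5. Proof of Theorem 3

Let $\lambda=\phi\hat\sigma^2/2$, and let $\tilde J$ be the quantile function of $\tilde w$. With probability tending to one, $2+K<\lambda$. Then (A.3) gives $a_{q^*}-a_k<\lambda(v_k-v_{q^*})$ for all $k>q^*$, so $\tilde J\le q^*$ almost everywhere. This finishes the case $q^*=1$, apart from the normal limit.

For $j<q^*$, the right side of (A.5) is at most $(2+K)\gamma B_j$, and $(2+K)\gamma\to_p0$. With probability tending to one, therefore, $A_j\ge B_j/2\ge m_j/(2\gamma)$ for all $j<q^*$. Then $\tilde J(t)=q^*$ for almost every $t>2\lambda\gamma$, so $1-\tilde w_{q^*}\le2\lambda\gamma$.

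Optimality gives $t(a_{\tilde J(t)}-a_{q^*})\le\lambda v_{q^*}$. By Pythagoras' theorem and (1),
$$\|\hat\mu(\tilde w)-P_{q^*}y\|^2=2\int t(a_{\tilde J(t)}-a_{q^*})\,dt\le4\lambda^2v_{q^*}\gamma .$$
The left side of (5), computed at $\tilde w$, differs from $b^{\mathrm T}\epsilon$ by at most $\|\hat\mu(\tilde w)-P_{q^*}y\|=o_p(1)$. ∎

### A.6. Proof of Lemma 2

Let the least concave majorant of the points $(v_k-v_j,\ B_j-B_k)$, $k\ge j$, have segments with horizontal lengths $m_b$ and slopes $u_b-1\ge0$. Put $\pi_b=m_b(1-1/u_b)$. Then
$$\sum_b\pi_bu_b=\sum_bm_b(u_b-1)=B_j-B_q\le B_j .$$
The maximum in $D_j$ is attained at the vertex $k(t)$ given by $v_{k(t)}-v_j=\sum_bm_b1\{u_b>1/t\}$, and it equals $\sum_bm_b(u_b-1/t)_+$. Integration gives
$$D_j=\sum_bm_b(u_b-1-\log u_b)=\sum_b\pi_bh(u_b),$$
and
$$\int\frac{v_{k(t)}-v_j}t\,dt=\sum_bm_b\log u_b\le B_j. \tag{A.6}$$
Let $\Delta(t)=r_t(j)-\min_{k\ge j}r_t(k)=\sum_bm_b(tu_b-1)_+$. Then $2\int\Delta=\sum_b\pi_b(u_b-1)$.

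We need two comparisons with $\xi$. First, $\min_{k\le j}r_t(k)\le\min_kr_t(k)+\Delta(t)$, as is seen by considering whether the overall minimizer is at most $j$ or exceeds $j$. By (A.2),
$$\xi^{(j)}\le\xi+\sum_b\pi_b(u_b-1).$$
Second, $r_t(k)\ge tB_j-\Delta(t)$ for every $k$. For $k<j$ this holds because $B_k\ge B_j$, and for $k\ge j$ it follows from the definition of $\Delta$. Hence
$$\xi\ge B_j-\sum_b\pi_b(u_b-1)\ge\sum_b\pi_b .$$

We can therefore form a probability distribution with mass $\pi_b/\xi$ at each $u_b$ and the remaining mass at 1. Since $h$ is increasing and convex with $h(1)=0$, Jensen's inequality gives
$$h\Big(\frac{\xi^{(j)}}\xi\Big)\le h\Big(1+\sum_b\frac{\pi_b}\xi(u_b-1)\Big)\le\sum_b\frac{\pi_b}\xi h(u_b)=\frac{D_j}\xi .\qquad∎$$

### A.7. Proof of Theorem 4

Steps 1–3 are pathwise calculations on $G$, for large $n$.

*Step 1: the size of the cap.* Let $j_1$ minimize $a_j+\tau v_j$ over all $j$. Then $T_{j_1}=0$, so $\hat q\le j_1$. By (A.2) at $t=1/2$, some $j_0$ satisfies $B_{j_0}+v_{j_0}\le2\xi$. Compare $j_1$ with $j_0$ using (A.4) and $\tau-1-\eta\ge\delta/4$. This gives
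$$(\delta/4)v_{j_1}\le2(B_{j_0}+v_{j_0})+4K,\qquad\text{so that}\qquad \eta v_{\hat q}\le16\delta(\xi+K).$$

*Step 2: the oracle risk below the cap.* For any $j$, insert the vertex $k(t)$ of Section A.6 into (2). By (A.4),
$$|e_j-e_{k(t)}|\le\eta\{2B_j+2v_j+(v_{k(t)}-v_j)\}+4K.$$
With (A.6), this yields
$$T_j\ge D_j-(\zeta+3\eta)B_j-2\eta v_j-4K .$$
Take $j=\hat q$. Use $T_{\hat q}\le(1+\zeta)\phi$, Step 1, and $\max(B_{\hat q},\xi)\le\xi^{(\hat q)}$ to get
$$D_{\hat q}\le\phi+C\zeta(\phi+\xi^{(\hat q)})+CK .$$
Lemma 2 and $\rho'\le2$ give $\xi^{(\hat q)}\le\Psi+C\zeta(\phi+\xi^{(\hat q)})+CK$. Since $\phi\le\Psi$ and $\zeta\to0$,
$$\xi^{(\hat q)}\le(1+C\zeta)\Psi+CK. \tag{A.7}$$

*Step 3: the weights.* Let $g$ and $J^*$ be as in (A.2) with $k=\hat q$. By (A.4),
$$ta_j+\tau v_j-t\|\epsilon\|^2=r_t(j)+(\tau-1)v_j+te_j.$$
This lies between $(1-\eta)r_t(j)-2K$ and $(1+\eta)r_t(j)+2\zeta v_j+2K$. For $t\ge\delta$, definition (3) therefore implies
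$$(1-\eta)\,r_t(\hat J(t))\le(1+\eta)g(t)+2\zeta v_{J^*(t)}+4K .$$
At $t=\delta$ the right side is at most $C(\xi^{(\hat q)}+K)$, because $v_{J^*(\delta)}\le2g(\delta)\le2\xi^{(\hat q)}$. For $t<\delta$ we have $\hat J(t)=\hat J(\delta)$, so $r_t(\hat J(t))\le2r_\delta(\hat J(\delta))$. Integrating and using (1) and (A.2),
$$R(\hat w)\le(1+C\zeta)\xi^{(\hat q)}+CK. \tag{A.8}$$

*Step 4: from risk to loss.* By (A.1), for every $w$,
$$L(w)-R(w)=\int\{2(1-t)(S_{J(t)}-v_{J(t)})-2(1-2t)U_{J(t)}\}\,dt.$$
Hence, whether or not $G$ occurs,
$$|L(w)-R(w)|\le\eta R(w)+K+2\int|U_{J(t)}|\,dt. \tag{A.9}$$
Since $\hat J$ is constant on $(0,\delta]$,
$$\int B_{\hat J(t)}dt\le\delta^{-1}\int2tB_{\hat J(t)}dt\le R(\hat w)/\delta.$$
By (A.3) and $\eta=\delta^2$, it follows that $|L(\hat w)-R(\hat w)|\le2\delta R(\hat w)+2K$. With (A.7) and (A.8), we obtain
$$L(\hat w)\le(1+C\zeta)\Psi+CK\ \text{ on }G,\qquad L(\hat w)\ge(1-2\delta)\xi-2K\ \text{ always}. \tag{A.10}$$
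As $K=o_p(\phi)$ and $\phi\le\Psi\le\xi+2\phi$, this proves (i) and the first claim of (ii).

*Step 5: proof of (7).* Let $\ell=\lceil\log_2(2+\|\mu\|^2)\rceil$. For any $w$ and $1\le l\le\ell$, let $I_l=\{t:2^{l-1}<B_{J(t)}\le2^l\}$, with length $|I_l|$. Since $\int_{I_l}2t\,dt\ge|I_l|^2$, we have $\sum_l2^{l-1}|I_l|^2\le R(w)$. By the Cauchy–Schwarz inequality,
$$\int|U_{J(t)}|\,dt\le W_0+\sum_{l=1}^\ell|I_l|2^{l/2}W_l\le W_0+\Big\{2R(w)\sum_{l=1}^\ell W_l^2\Big\}^{1/2}.$$
Now (A.9) and Lemma A.1(b) give
$$\sup_{w\in\mathcal W}\Big|\frac{L(w)}{R(w)}-1\Big|\le\eta+\frac{K+2W_0}\xi+O_p\{(\ell/\xi)^{1/2}\}=o_p(1).$$
Thus $\inf_wL(w)/\xi\to_p1$, which completes (ii).

*Step 6: proof of (iv).* Taking $k=q$ and $t\ge1/2$ in (2) gives $\tau\phi\ge T_{\hat q}\ge(a_{\hat q}-a_q-2\tau d)/2$. By (3), $t(a_{\hat J(t)}-a_{\hat q})\le\tau d$. Hence
$$\|\hat\mu(\hat w)-P_qy\|^2=2\int t(a_{\hat J(t)}-a_q)\,dt\le\tau(4d+2\phi).$$
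It follows, with no assumptions, that
$$B_q\le\inf_wL(w)\le L(\hat w)\le B_q+2S_q+\tau(8d+4\phi). \tag{A.11}$$
Since $ES_q=d$ and $B_q\le\xi\le B_q+d$, part (iv) follows.

*Step 7: proof of (iii).* With known variance, $G$ always occurs for $\zeta=\delta$. Take expectations in (A.10) and use $EK=o(\phi)$.

In the other case, take $\zeta=2\delta+2B_q/(n-d)$. Whittle's inequalities give
$$E|\hat\sigma^2-1-B_q/(n-d)|^\kappa\le Cn^{-\kappa/2}.$$
The event $G$ occurs when this deviation is at most $\delta/4$. Since $\delta\ge1/\log n$ and $\kappa>2$, we get $\Pr(G^c)\le C(n\delta^2)^{-\kappa/2}=o(1/n)$.

Also $\tau\le C(B_q+\|\epsilon\|^2)/n$, so (A.11) gives $L(\hat w)\le C(n+\|\epsilon\|^2)$. As $\operatorname{var}\|\epsilon\|^2\le Cn$,
$$E\{L(\hat w)1_{G^c}\}\le Cn\Pr(G^c)+C\{n\Pr(G^c)\}^{1/2}\to0 .$$
Taking expectations in (A.10) finishes the proof. ∎

### A.8. Proof of Theorem 5

Fix $u_1\in(u,\rho(x))$ and a finite $x_1\in(h(u_1),x)$. Let $m=\lceil\bar\xi u_1/(u_1-1)\rceil$, so that $k+m\le d$ for large $n$. For $1\le i\le m$, let $\psi_i$ be a unit vector in the range of $P_{k+i}-P_{k+i-1}$. Let $\psi_0$ be a unit vector orthogonal to $\mathcal V_q$. Draw
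$$\mu=\mu^0+\sum_{i=0}^m\theta_i\psi_i,\qquad \theta_i\ \text{independent } N(0,u_1-1).$$

Let $\mathbb Q$ be the marginal law of $y$, and let $\Lambda$ be its density with respect to $\Pr_{\mu^0}$. Then
$$2\log\Lambda=(1-1/u_1)\sum_{i=0}^m(\psi_i^{\mathrm T}y)^2-(m+1)\log u_1 .$$
Under $\mathbb Q$ the variables $\psi_i^{\mathrm T}y$ are independent $N(0,u_1)$, so $2\log\Lambda/\bar\xi\to h(u_1)$ in probability. By (8),
$$\mathbb Q(\check\mu\notin\mathcal V_k)\le\mathbb Q(2\log\Lambda>x_1\bar\xi)+\exp\{x_1\bar\xi/2-\phi/2+o(\phi)\}\to0. \tag{A.12}$$

Under the prior, the strong law for the partial sums of the $\theta_i^2$ gives $B_{k+i}=(u_1-1)(m-i)_++o_p(m)$ uniformly in $i\ge0$. For $j<k$ we have $r_t(j)\ge r_t(k)-k$. Therefore, uniformly in $t$,
$$\min_jr_t(j)=m\min\{t(u_1-1),\,1-t\}+o_p(m).$$
By (A.2), $\xi=m(u_1-1)/u_1+o_p(m)$. Hence $\xi/\bar\xi\to1$ and $B_k/\xi\to u_1$ in prior probability.

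So there are $\varepsilon_n\to0$ and sets of means, with prior probability tending to one, on which $|\xi/\bar\xi-1|\le\varepsilon_n$, $B_k\ge u\xi$ and $\theta_0\ne0$. By (A.12), these sets contain means $\mu_n$ with $\Pr_{\mu_n}(\check\mu\in\mathcal V_k)\to1$. Every candidate is misspecified because $\theta_0\ne0$. When $\check\mu\in\mathcal V_k$, we have $\|\check\mu-\mu_n\|^2\ge B_k\ge u\xi$. ∎
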